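# Optimal estimation of Gaussian mixtures by running the method of moments until it fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the method of moments is applied to a Gaussian location mixture, its equations often have no meaningful solution. Wu and Yang repaired this by projecting the estimated moments onto the moment space. Their estimator is minimax optimal, and takes as input the number of components $k$ and a bound on the means. This paper asks what happens if nothing is repaired: one solves the classical equations with one, two, three, … components and keeps the last solution that exists.

For known variance, we show that this estimator, which has no tuning parameter and involves no optimization, attains the minimax Wasserstein rate $n^{-1/(4k-2)}$ for all $k\ge2$ simultaneously. It also attains the optimal rates under separation and for arbitrary bounded mixing distributions, and it is $\sqrt n$-consistent at every finite mixture. We then determine when the failure occurs. At any finite mixture, the limiting probability that the equations are solvable with $j$ surplus components is $\exp(-c_*j^2+O(j^{3/2}))$, with the universal constant $c_*=(7\zeta(3)+2)/\pi^2-1/2$.

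## 1 Introduction

### 1.1 Gaussian mixture model

Let $X_1,\dots,X_n$ be independent copies of $X=U+Z$, where $U\sim\nu$ and $Z\sim N(0,1)$ are independent. The noise variance is known and has been scaled to one. The goal is to estimate the mixing distribution $\nu$ in the Wasserstein distance
$$W_1(\nu,\nu')=\sup\Big\{\int f\,d\nu-\int f\,d\nu' : f\text{ is 1-Lipschitz}\Big\}.$$
For $M\ge1$, let $\mathcal P(M)$ be the set of distributions on $[-M,M]$, and let $\mathcal P_k(M)$ consist of those supported on at most $k$ points. The minimax rate over $\mathcal P_k(M)$ is $n^{-1/(4k-2)}$ [HK18, WY20].

With $H_r$ the monic Hermite polynomial, $\tilde m_r=\frac1n\sum_iH_r(X_i)$ is an unbiased estimate of the $r$th moment of $\nu$. The classical method of moments of order $j$ looks for weights $w_i>0$ and distinct real atoms $x_i$ such that
$$\sum_{i=1}^jw_ix_i^r=\tilde m_r,\qquad r=0,\dots,2j-1.\tag{1}$$
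If a solution exists, it is unique, and we denote it by $\hat\nu_j=\sum_iw_i\delta_{x_i}$.

### 1.2 Failure as a stopping rule

Wu and Yang [WY20, Section 1.2] observe that for standard normal data, (1) with $j=2$ is unsolvable with probability tending to $1/2$. This motivates their *denoised method of moments* (DMM). Given $k$ and $M$, it projects $(\tilde m_1,\dots,\tilde m_{2k-1})$ onto the moment space of $[-M,M]$ by semidefinite programming, and then solves (1).

We ask whether the failure needs a remedy at all, or whether it tells the statistician where to stop. Define
$$K=\max\{j:\text{(1) is solvable}\},\qquad \hat\nu=\hat\nu_K.\tag{2}$$
The solvable orders are exactly $1,\dots,K$, and $K\le n$ (Section 2.1).

There are three reasons to doubt this estimator.

- *Underfitting*: the equations may fail before order $k$, leaving some of the first $2k-1$ moments unmatched.
- *Overfitting*: they may remain solvable beyond order $k$, and the moment comparison theorems of [WY20] then give only the slower rate $n^{-1/(4k)}$.
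- *Instability*: the last solution fits the noise exactly, and its atoms can lie anywhere on the line.

### 1.3 Main results

None of these effects changes the minimax rate. All results below concern the single estimator (2). We assume $n\ge16$ and write $\lambda_n=\log n/\log\log n$.

**Theorem 1 (Optimal rates).** For every $k\ge2$ and $M\ge1$,
$$\sup_{\nu\in\mathcal P_k(M)}\mathbb E\,W_1(\nu,\hat\nu)\le O_{k,M}\big(n^{-\frac1{4k-2}}\big).$$

Following [WY20], we say that $\nu$ has $k_0$ *$(\gamma,\omega)$-separated clusters* if its support can be partitioned into $k_0$ sets at mutual distance at least $\gamma>0$, each of mass at least $\omega>0$.

**Theorem 2 (Adaptive rates).** Let $\nu\in\mathcal P_k(M)$ have $k_0$ $(\gamma,\omega)$-separated clusters. The following hold with $C=C(k,M,\gamma,\omega)$.

- If $k_0<k$, then $\mathbb E\,W_1(\nu,\hat\nu)\le Cn^{-\frac1{4(k-k_0)+2}}$.
- If $k_0=k$, then $W_1(\nu,\hat\nu)\le C\delta^{-6}n^{-1/2}$ with probability at least $1-\delta$.

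These exponents match the lower bounds in [HK18] and [WY20, Section 5]. The second part shows that $\hat\nu$ is $\sqrt n$-consistent at every finite mixture. It cannot be upgraded to a bound in expectation (Section 6.1).

The fitted mixture is also an accurate density estimate, with parametric rate for each fixed $k$.

**Theorem 3 (Density estimation).** If $\nu\in\mathcal P(M)$ has $k\in\mathbb N\cup\{\infty\}$ support points, then
$$\mathbb E\,\mathrm{TV}\big(\hat\nu*N(0,1),\,\nu*N(0,1)\big)\le n^{-1/2}\exp\big(O_M(\sqrt{k\wedge\lambda_n})\big).$$

**Theorem 4 (Higher-order mixtures).** For an absolute constant $C$ and every $M\ge1$,
$$\sup_{\nu\in\mathcal P(M)}\mathbb E\,W_1(\nu,\hat\nu)\le CM\,\frac{\log(2+M^{-2}\log n)}{\log n}.$$
If $\nu$ is $s$-subgaussian with $s\ge1$, then $\mathbb E\,W_1(\nu,\hat\nu)\le Cs/\sqrt{\log n}$.

For fixed $M$, the first bound is the minimax rate $1/\lambda_n$ [WY20, Section 5]. The second is the usual rate of Gaussian deconvolution [DM13].

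The remaining results describe the stopping order $K$. The example of Wu and Yang is the case $k=j=1$ of the following law.

**Theorem 5 (Probability of solvability).** Let $\nu\in\mathcal P(M)$ have exactly $k$ support points. Then $\mathbb P[K\ge k]\to1$, and the limit $p_j(\nu)=\lim_n\mathbb P[K\ge k+j]$ exists for each $j\ge1$. It satisfies $p_1(\nu)=1/2$ and
$$\log p_j(\nu)=-c_*j^2+O_{k,M}(j^{3/2}),\qquad c_*=\frac{7\zeta(3)+2}{\pi^2}-\frac12\approx0.5552.$$

Thus $\hat\nu$ is $\sqrt n$-consistent even though it has too many components half of the time.

**Theorem 6 (Number of components).** For every $\nu\in\mathcal P(M)$ we have $K\le(\frac12+o_P(1))\lambda_n$. If $\nu$ dominates a positive multiple of Lebesgue measure on some interval, then $K/\lambda_n\to\frac12$ in probability.

### 1.4 Why does stopping at failure work?

Two mechanisms are responsible.

First, *a failure is as informative as one more matched moment*. Let $P_K$ be the monic polynomial whose roots are the atoms of $\hat\nu$. Failure at order $K+1$ means that the estimate of $\int P_K^2\,d\nu$ is not positive. The true value is nonnegative, so it is at most the noise level. Hence an early failure can occur only if $\nu$ is already concentrated near the fitted atoms.

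Second, *surplus atoms avoid the true ones*. If $k+1$ fitted atoms lie near the $k$ true atoms, then a certain Hankel matrix of pure noise is nearly singular, which is unlikely. Away from the true support, a surplus atom can only have weight of order $n^{-1/2}$.

**Example.** Let $\nu=\delta_0$, so that $\sqrt n\,\tilde m_r$ converges in law to $\xi_r\sim N(0,r!)$, independently for $r\ge1$. When $\hat\nu_2$ exists, its variance is of order $n^{-1/2}$, so one might expect atoms near $\pm n^{-1/4}$. In fact one atom is $O_P(n^{-1/2})$, and the other is near $\xi_3/\xi_2$ with weight about $n^{-1/2}\xi_2^3/\xi_3^2$.

### 1.5 Related work

**Moment-based methods.** Lindsay [Lin89] related the solvability of (1) to the signs of Hankel determinants. Lowering the order until the equations become solvable is a known practical device; Daley and Smith [DS16] use it, with a small positive threshold, for species estimation. We therefore do not claim the rule (2) as new, but we know of no convergence rate for it. The closest theory is that of [WY20], from which we take the use of Newton's interpolation formula to compare distributions through their moments. Our surplus atoms resemble the spurious poles of Padé approximants to noisy series [GP97].

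**Unknown order.** Procedures that adapt to $k$ typically rely on a penalty, a threshold or a prior. Examples are penalized Hankel determinants [DG97], minimum distance estimators with order selection [HK18, WMN23], which attain the pointwise rate $n^{-1/2}$, and Bayesian methods [OL23], which attain the minimax rates up to logarithms. Estimation of the order itself is studied in [GN26]. By Theorem 5, our results do not go through consistent order selection.

**Likelihood-based methods.** The standard tuning-free method is the nonparametric maximum likelihood estimator. It has $O(\log n)$ atoms for subgaussian $\nu$ [PW20]. When it is restricted to a known compact set and $\nu$ is a fixed finitely supported distribution, it has Wasserstein error $O_P(n^{-1/4})$ [ZV26] and $O_P(1)$ atoms [HSW26]. Our results show that the method of moments also regularizes itself. Here no support constraint is needed, the Wasserstein bounds are uniform and optimal, and the limit law of the number of atoms is identified.

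**Random matrices.** The probability that a Gaussian Wigner matrix is positive definite is computed from its eigenvalue density in [DM06]. For the Hankel matrices behind Theorem 5 we use instead the geometry of the moment cone, together with Fekete points and balayage [ST97].

### 1.6 Notations

We write $\nu(f)=\int f\,d\nu$. For a linear functional $L$ on real polynomials and a polynomial $F$, set
$$\mathbf H_j(L,F)=\big[L(Fx^{a+b})\big]_{a,b=0}^{j-1},\qquad \mathbf H_j(L)=\mathbf H_j(L,1).$$
For polynomials $p=\sum p_rx^r$ and $q=\sum q_rx^r$, let $\langle p,q\rangle=\sum r!\,p_rq_r$ and $\|q\|^2=\langle q,q\rangle$. The Euclidean norm is $|\cdot|$, and sd denotes standard deviation. A distribution is $s$-subgaussian if its moment generating function is at most $e^{s^2t^2/2}$. Subscripts of $O(\cdot)$ list the parameters on which the constant depends.

### 1.7 Organization

Section 2 collects facts about quadrature and the noise in the moments. Section 3 states two deterministic comparison theorems. Section 4 derives Theorems 1–4, and Section 5 derives Theorems 5 and 6. Section 6 discusses extensions and limitations. The supporting results are proved in Section 7.

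## 2 Preliminaries

### 2.1 Hankel matrices and Gauss quadrature

We use the following classical fact [Chi78, Chapter I].

**Lemma 1.** A linear functional $L$ agrees up to degree $2j-1$ with a positive measure having exactly $j$ support points if and only if $\mathbf H_j(L)\succ0$. This measure, the Gauss quadrature of $L$, is unique.

From now on $L$ is the functional with $L(x^r)=\tilde m_r$. By Lemma 1, the solvable orders form an initial segment of the positive integers. Order $n+1$ is never solvable, since otherwise $\hat\nu_{n+1}*N(0,1)$ and the empirical distribution would assign the same mean to $\prod_i(x-X_i)^2$.

For $j\le K$, let $P_j$ be the monic polynomial of degree $j$ vanishing at the atoms of $\hat\nu_j$. If $\deg q<j$, then $L(P_jq)=0$, so $L((cP_j+q)^2)=c^2L(P_j^2)+L(q^2)$. Hence order $j+1$ is solvable if and only if $L(P_j^2)>0$. In particular,
$$L(P_K^2)\le0.\tag{3}$$
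The estimator can therefore be computed by the three-term recurrence.

**Algorithm 1 (Method of moments run until failure).**

1. Set $P_{-1}=0$, $P_0=1$, $c_{-1}=1$ and $j=0$.
2. While $c_j=L(P_j^2)$ is positive, set $P_{j+1}=\big(x-L(xP_j^2)/c_j\big)P_j-(c_j/c_{j-1})P_{j-1}$ and increase $j$ by one.
3. Set $K=j$ and report the Gauss quadrature on the roots of $P_K$.

The moments take $O(nK)$ arithmetic operations and the quadrature takes $O(K^3)$ [GW69].

### 2.2 Noise in the moments

Fix $\nu\in\mathcal P(M)$ and let $\Delta=L-\nu$, so that $\Delta(1)=0$. Let $\mathcal Q_r$ be the set of monic polynomials of degree $r$ with all roots in $[-2M,2M]$. We measure the noise by
$$D_r=\max_{q\in\mathcal Q_r}|\Delta(q)|.$$
Since $4Mq=(x+2M)q-(x-2M)q$, we have
$$D_r\le D_{r+1}/(2M).\tag{4}$$

Let $\xi_n=\sqrt n\,\Delta$, and let $\xi$ be the centered Gaussian functional with the same covariance. The identity $H_r(u+z)=\sum_l\binom rlu^{r-l}H_l(z)$ and the orthogonality of the Hermite polynomials give
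$$\mathrm{cov}(\xi(p),\xi(q))=\int\langle p(\cdot+u),q(\cdot+u)\rangle\,d\nu(u)-\nu(p)\nu(q).\tag{5}$$

**Lemma 2.** For $r\ge1$ the following hold.

(a) $(n\,\mathbb ED_r^2)^{1/2}\le\min\{(3M+\sqrt r)^r,\ \sqrt{r!}\,e^{3M\sqrt r}\}$.

(b) Let $F$ be monic, with all roots in $[-M,M]$, and vanish on the support of $\nu$. If $\deg(Fq)\le r$, then
$$e^{-M\sqrt r}\|q\|\le\mathrm{sd}\,\xi(Fq)\le(M+\sqrt r)^{\deg F}e^{M\sqrt r}\|q\|.$$

(c) $\mathrm{var}\,H_r(X)\ge r!$ and $\mathbb E|H_r(X)|^3\le(O(M+\sqrt r))^{3r}$.

## 3 Moment comparison theorems

The first result is an oracle inequality. It holds for every realization of the sample, and the order $j$ is chosen only in the analysis. Let
$$\beta_j=\min_{Q\in\mathcal Q_j}\nu(Q^2).$$
Then $\beta_j\le M^{2j}$, and $\beta_k=0$ if $\nu\in\mathcal P_k(M)$.

**Proposition 1.** Let $\nu\in\mathcal P(M)$ and $j\ge1$. Let $G$ be smooth on $\mathbb R$, with $g_r=\|G^{(r)}\|_\infty/r!$ finite for $1\le r\le 2j$. Then
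$$|\hat\nu(G)-\nu(G)|\le\frac2{M^2}\sum_{r=1}^{2j}g_rD_{r+2}+2g_{2j}\beta_j.$$

The second result interpolates between Propositions 1 and 2 of [WY20]. Those give the exponent $\frac1{2\ell-1}$ when both distributions have $\ell$ atoms, and $\frac1{2\ell}$ when only one does.

**Proposition 2.** Let $\pi,\pi'$ be positive measures on $[-A,A]$ of mass at most one. Suppose that $\pi$ has support $S$ with $1\le|S|\le\ell$, and that $|\pi(x^r)-\pi'(x^r)|\le\epsilon$ for $0\le r\le2\ell$. Let $f$ be 1-Lipschitz with $f(0)=0$.

(a) We have $|\pi(f)-\pi'(f)|\le O_{\ell,A}\big(\epsilon^{\frac1{2\ell}}\big)$.

(b) Let $0<\eta\le1$. If at most $\ell$ support points of $\pi'$ lie at distance less than $\eta$ from $S$, then $|\pi(f)-\pi'(f)|\le O_{\ell,A}\big((\epsilon/\eta)^{\frac1{2\ell-1}}\big)$.

## 4 Statistical guarantees

### 4.1 Finite mixtures

Let $\nu\in\mathcal P_k(M)$ have support $S$. Let $\eta$ be the minimum of $1$ and the $(k+1)$th smallest distance from an atom of $\hat\nu$ to $S$, with $\eta=1$ if $K\le k$. Thus at most $k$ atoms of $\hat\nu$ are at distance less than $\eta$ from $S$. The key probabilistic fact requires no separation and no lower bound on the weights.

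**Proposition 3 (Repulsion of surplus atoms).** For all $\nu\in\mathcal P_k(M)$ and $n^{-1/8}\le u\le1$,
$$\mathbb P[\eta<u]\le O_{k,M}(\sqrt u).$$

*Proof of Theorems 1 and 2.* Theorem 1 is the case $k_0=\gamma=\omega=1$ of Theorem 2. We may assume $\gamma\le1$. Constants depend on $k,M,\gamma,\omega$.

Let $S_1,\dots,S_{k_0}$ be the clusters. Each has at most $\ell=k-k_0+1$ points. Put $\epsilon=n^{-1/2}+D_{2k+2}$. Proposition 1 with $j=k$ and (4) give
$$|\hat\nu(G)-\nu(G)|\le C\epsilon\max_{1\le r\le2k}\|G^{(r)}\|_\infty.\tag{6}$$
We first prove the deterministic bound
$$W_1(\nu,\hat\nu)\le C\epsilon+C\left(\frac{\epsilon}{\eta\vee\epsilon^{1/(2\ell)}}\right)^{\frac1{2\ell-1}}.\tag{7}$$

Choose smooth functions $0\le\chi_i\le1$ that equal one within distance $\gamma/4$ of $S_i$ and vanish at distance $\gamma/2$ or more, with $\|\chi_i^{(r)}\|_\infty=O_r(\gamma^{-r})$. Let $\chi_0=1-\sum_{i\ge1}\chi_i$. For 1-Lipschitz $f$ with $f(0)=0$,
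$$|\hat\nu(f)-\nu(f)|\le\hat\nu\big(\chi_0\sqrt{1+x^2}\big)+\sum_{i=1}^{k_0}|\hat\nu(\chi_if)-\nu(\chi_if)|.$$
The first term is at most $C\epsilon$ by (6), because $\chi_0$ vanishes on $S$. Each remaining term is at most $2(M+1)$. This proves (7) if $\epsilon>1$.

Let $\epsilon\le1$. By (6) with $G=\chi_ix^r$, the moments of $\chi_i\nu$ and $\chi_i\hat\nu$ of orders $0,\dots,2\ell$ differ by at most $C\epsilon$. Proposition 2(a) gives $W_1(\nu,\hat\nu)\le C_1\epsilon^{1/(2\ell)}$. This proves (7) if $\eta\le C_2\epsilon^{1/(2\ell)}$, where $C_2=1\vee\frac{4C_1}{\gamma\omega}$.

Otherwise $\eta'=\eta\gamma/4$ satisfies $\omega\eta'>W_1(\nu,\hat\nu)$. Therefore the open $\eta'$-neighborhood of each $S_i$ contains an atom of $\hat\nu$. These $k_0$ neighborhoods are disjoint and contain at most $k$ atoms in total, so each contains at most $\ell$. Proposition 2(b), applied with $\eta'$ in each cluster, completes the proof of (7).

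Now let $T=\sqrt n\,\epsilon\ge1$ and $\bar\eta=\eta\vee n^{-1/8}$. Lemma 2(a) gives $\mathbb ET^2\le C$. Proposition 3 gives $\mathbb P[\bar\eta<u]\le C\sqrt u$ for all $u>0$, so $\mathbb E\bar\eta^{-2/5}\le C$. By Hölder's inequality,
$$\mathbb E(T/\bar\eta)^{1/3}\le(\mathbb ET^2)^{1/6}(\mathbb E\bar\eta^{-2/5})^{5/6}\le C.\tag{8}$$

- If $\ell\ge2$, then $\epsilon^{1/(2\ell)}\ge n^{-1/8}$. The last term of (7) is thus at most $Cn^{-1/(4\ell-2)}(T/\bar\eta)^{1/3}$, and we take expectations.
- If $\ell=1$, then $\eta\vee\epsilon^{1/2}\ge\bar\eta^2$. Hence $\sqrt n\,W_1(\nu,\hat\nu)\le C(T/\bar\eta)^2$, and we apply Markov's inequality to (8). ∎

### 4.2 Density estimation and higher-order mixtures

*Proof of Theorem 3.* The total variation distance is the supremum of $\frac12|\hat\nu(G)-\nu(G)|$ over $G(x)=\mathbb Ef(x+Z)$ with $|f|\le1$. Such functions satisfy $\|G^{(r)}\|_\infty\le\mathbb E|H_r(Z)|\le\sqrt{r!}$. By Proposition 1 and Lemma 2(a), the expected distance is at most
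$$n^{-1/2}\sum_{r=1}^{2j}(r+2)e^{3M\sqrt{r+2}}+\frac{\beta_j}{\sqrt{(2j)!}}.$$
Take $j=k\wedge\lceil\lambda_n\rceil$. The last term vanishes if $j=k$. Otherwise it is at most $M^{2j}/\sqrt{(2j)!}=n^{-1+o(1)}$. ∎

*Proof of Theorem 4.* Let $\psi$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, and its Fourier transform is supported on $[-1,1]$. For 1-Lipschitz $f$, put $G(x)=\int f(x+ht)\psi(t)\,dt$. Then $\|G-f\|_\infty=O(h)$. Since $G'$ is bounded by one and has exponential type at most $1/h$, Bernstein's inequality gives $\|G^{(r)}\|_\infty\le h^{1-r}$.

Take $h=2M/j$ and $b=3+\sqrt{2j+2}/M$. Proposition 1 and Lemma 2(a) yield
$$\mathbb E\,W_1(\nu,\hat\nu)\le O(h)+\frac{2hb^2}{\sqrt n}\sum_{r=1}^{2j}\frac{(jb/2)^r}{r!}+2h\frac{(j/2)^{2j}}{(2j)!}\le O\Big(\frac Mj\Big)\Big(1+\frac{e^{j/2}b^{2j+2}}{\sqrt n}\Big).$$
Choose $j=\lceil c\log n/\log(2+M^{-2}\log n)\rceil$ with a small absolute constant $c$. If $j=1$, the last factor is bounded. Otherwise $j\le\log n$, so $\log b=O(\log(2+M^{-2}\log n))$, and $e^{j/2}b^{2j+2}\le\sqrt n$ for small $c$. This proves the first claim.

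For subgaussian $\nu$, take $M=s\sqrt{8\log n}$ and let $\nu_M$ be $\nu$ conditioned on $[-M,M]$. Then $W_1(\nu,\nu_M)=O(M/n^2)$. All latent variables lie in $[-M,M]$ with probability at least $1-2n^{-3}$. Conditionally on this event, the first claim applies to $\nu_M$. The complement contributes $O(sn^{-3/2})$ by Cauchy–Schwarz, because $\hat\nu(x^2)$ equals $\tilde m_1^2$ or $\tilde m_2$ and is thus at most $\frac1n\sum_iX_i^2$. ∎

## 5 The order at which the method fails

### 5.1 Finite mixtures

Theorem 5 reduces to the following estimate for random Hankel matrices, which is also used in the proof of Proposition 3.

**Proposition 4.** Let $\Xi$ be a centered Gaussian linear functional on polynomials of degree at most $2j-2$, with $\Lambda^{-1}\|q\|\le\mathrm{sd}\,\Xi(q)\le\Lambda\|q\|$ for all $q$. Then
$$\log\mathbb P[\mathbf H_j(\Xi)\succ0]=-c_*j^2+O(j\log(2j\Lambda)).$$

*Proof of Theorem 5.* Let $P$ be the monic polynomial of degree $k$ vanishing on the support of $\nu$. Since $\mathbf H_k(L)\to\mathbf H_k(\nu)\succ0$ in probability, $\mathbb P[K\ge k]\to1$.

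By Lemma 1, $K\ge k+j$ if and only if the form $(p,q)\mapsto L(pq)$ is positive definite on polynomials of degree less than $k+j$. Write this form in the basis
$$1,x,\dots,x^{k-1},\quad n^{1/4}P,\ n^{1/4}Px,\dots,\ n^{1/4}Px^{j-1}.$$
Because $\nu$ annihilates multiples of $P$, the off-diagonal block is $O_P(n^{-1/4})$, and the last block is $\mathbf H_j(\xi_n,P^2)$. So the matrix converges in law to $\mathrm{diag}(\mathbf H_k(\nu),\mathbf H_j(\xi,P^2))$. By Lemma 2(b), the $2j-1$ distinct entries of the second block have a joint density, and the limit is almost surely nonsingular. Hence
$$p_j(\nu)=\mathbb P[\mathbf H_j(\xi,P^2)\succ0].$$
For $j=1$ this equals $1/2$. In general, apply Proposition 4 to $\Xi(q)=\xi(P^2q)$, for which Lemma 2(b) gives $\log\Lambda=O_{k,M}(\sqrt j)$. ∎

### 5.2 General mixtures

*Proof of Theorem 6.* Fix $\theta\in(0,1)$ and an integer $T$. Choose even integers $r_i=(1+\frac{i\theta}{2T})\lambda_n+O(1)$ for $1\le i\le T$. For large $n$, the event $K>(1+\theta)\lambda_n/2$ forces $\tilde m_{r_i}>0$ for all $i$.

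We claim that the vector with entries $\sqrt n\,\tilde m_{r_i}/\mathrm{sd}\,H_{r_i}(X)$ converges in law to $N(0,I_T)$. By Lemma 2(c), its means are at most $\sqrt n\,M^{r_i}/\sqrt{r_i!}$. These tend to zero, because $\log r_i!=(1+\frac{i\theta}{2T}+o(1))\log n$. For two of the indices $r<r'=r+d$, expanding (5) bounds the correlation by
$$\sum_{t\ge0}\frac{(M\sqrt{r'})^{2t+d}}{t!\,(t+d)!}+\frac{M^{r+r'}}{\sqrt{r!\,r'!}}\le e^{2M\sqrt{r'}}\frac{(M\sqrt{r'})^d}{d!}+o(1).$$
This tends to zero since $d\asymp r'$. Finally, the standardized third absolute moments of $H_{r_i}(X)$ are $e^{O(r_i)}=n^{o(1)}$ by Lemma 2(c). Lyapunov's theorem proves the claim.

Thus $\limsup_n\mathbb P[K>(1+\theta)\lambda_n/2]\le2^{-T}$ for every $T$, which gives the upper bound.

For the lower bound, let $j=\lfloor(1-\theta)\lambda_n/2\rfloor$. Let $p$ have degree less than $j$ and coefficients of $\ell_1$-norm one. The orthonormal Legendre polynomials of the given interval, of degree less than $j$, have coefficients of $\ell_1$-norm $e^{O(j)}$. Expanding $p$ in them shows that $\nu(p^2)\ge e^{-O(j)}=n^{-o(1)}$. On the other hand, $|\Delta(p^2)|\le D_{2j}$ by (4), and $\mathbb ED_{2j}\le n^{-\theta/2+o(1)}$ by Lemma 2(a). Hence $\mathbf H_j(L)\succ0$ with probability tending to one. ∎

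## 6 Extensions and discussions

### 6.1 The parametric case and known order

The restriction $k\ge2$ in Theorem 1 is necessary, as is the weaker form of the second part of Theorem 2. Let $\nu=\delta_0$, $v=L((x-\tilde m_1)^2)$ and $\kappa=L((x-\tilde m_1)^3)$. If $v>0$ and $\tilde m_4<0$, then $K=2$. The formula for the mean absolute deviation of a two-point law gives
$$W_1(\delta_0,\hat\nu)\ge\tfrac12\hat\nu(|x-\tilde m_1|)=\frac{v^2}{\sqrt{\kappa^2+4v^3}}.$$
In the notation of Section 1.4, Fatou's lemma yields
$$\liminf_n\sqrt n\,\mathbb EW_1(\delta_0,\hat\nu)\ge\mathbb E\big[\xi_2^2/|\xi_3|;\ \xi_2>0,\ \xi_4<0\big]=\infty.$$

If $k$ is known, stopping at order $K\wedge k$ removes this defect and returns at most $k$ atoms. Indeed, when $K>k$, Case 2 in the proof of Proposition 1 applies to $\hat\nu_k$ with one change. In place of (3), use $L(P_k^2)\le D_{2k}$, which holds because $P_k$ minimizes $L(p^2)$ over monic $p$ of degree $k$ and $\beta_k=0$. So $\hat\nu_{K\wedge k}$ satisfies (6), and then (7) with $\eta=1$. It therefore attains all the rates of Theorem 2 in expectation.

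### 6.2 Unknown variance

When the variance is unknown, the moment equations of any fixed order are almost surely solvable for large $n$ [WY20, Section 4.2], so there is no failure to stop at. In fact no estimator satisfies the analogue of Theorem 1 with the minimax rates $n^{-1/(4k)}$ of that model. This follows from the two-point argument of [BL96].

Fix $k\ge2$, and suppose an estimator $\tilde\nu$ has risk $O(n^{-a})$, with $a>\frac1{4k}$, over the laws $N(0,\sigma^2)$, $\sigma^2\in[1,2]$. Let $g$ be the $k$-point Gauss quadrature of $N(0,\tau^2)$. Then $W_1(g,\delta_0)=c_k\tau$ with $c_k>0$, and for small $\tau$ [WY20, Section 5],
$$\chi^2\big(g*N(0,1)\,\|\,N(0,1+\tau^2)\big)=O(\tau^{4k}).$$
Take $\tau^{4k}=c\log n/n$. The event $W_1(\tilde\nu,\delta_0)\ge c_k\tau/2$ has probability $O(n^{1/(4k)-a})$ under $N(0,1+\tau^2)$. By Cauchy–Schwarz, it has probability $o(1)$ under $g*N(0,1)$ if $c$ is small. The risk at $g$ is therefore $\Omega((\log n/n)^{1/(4k)})$.

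### 6.3 Open problems

We have not optimized the dependence on $k$ in Theorems 1 and 2, or on $\delta$ in Theorem 2. For infinitely supported $\nu$, Theorem 3 exceeds $n^{-1/2}$ by a factor $e^{O(\sqrt{\lambda_n})}$, whereas other estimators lose only powers of $\log n$. We do not know whether this factor is necessary for $\hat\nu$.

## 7 Proofs

### 7.1 Polynomial interpolation

Let $I$ be the polynomial of degree less than $m$ that interpolates a smooth function $G$ at real nodes $t_1,\dots,t_m$, with repetitions allowed. In terms of divided differences,
$$I(x)=\sum_{r=0}^{m-1}G[t_1,\dots,t_{r+1}]\prod_{i\le r}(x-t_i),\qquad G(x)-I(x)=G[t_1,\dots,t_m,x]\prod_{i\le m}(x-t_i).\tag{9}$$
A divided difference on $r+1$ nodes is at most $\|G^{(r)}\|_\infty/r!$ in absolute value. If the nodes have diameter $d>0$, the defining recursion applied to the two extreme nodes also bounds it by $2\|G^{(r-1)}\|_\infty/((r-1)!\,d)$.

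### 7.2 Proofs of the moment comparison theorems

*Proof of Proposition 1.* Let $Q\in\mathcal Q_s$ with $1\le s\le K\wedge j$, and let $I$ interpolate $G$ at the $2s$ roots of $Q^2$. Since $\deg I\le2K-1$, we have $\hat\nu(I)-\nu(I)=\Delta(I)$. By (9),
$$|\hat\nu(G)-\nu(G)|\le\sum_{r=1}^{2s-1}g_rD_r+g_{2s}\big(\nu(Q^2)+\hat\nu(Q^2)\big).\tag{10}$$

*Case 1: $K>j$.* Take $s=j$ and let $Q$ attain $\beta_j$. Then $\hat\nu(Q^2)=L(Q^2)\le\beta_j+D_{2j}$. The claim follows from (10) and (4).

*Case 2: $K\le j$.* Let $s$ be the number of atoms of $\hat\nu$ in $[-2M,2M]$, and let $Q\in\mathcal Q_s$ vanish at them. Suppose first that $s\ge1$. By (10) and (4), it suffices to show that
$$\nu(Q^2)+\hat\nu(Q^2)\le2D_{2s+2}/M^2.\tag{11}$$

- If $s=K$, then $\hat\nu(Q^2)=0$. By (3), $\nu(Q^2)=L(Q^2)-\Delta(Q^2)\le D_{2s}$.
- If $s=K-1$, assume by symmetry that the remaining atom exceeds $2M$. The polynomial $q=(x-M)Q^2$ has degree $2K-1$, and $\nu(q)\le0$. Hence $M\hat\nu(Q^2)\le\hat\nu(q)=L(q)\le D_{2s+1}$.
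- If $s\le K-2$, the polynomial $q=(x^2-M^2)Q^2$ has degree at most $2K-2$, and $\nu(q)\le0$. Hence $3M^2\hat\nu(Q^2)\le\hat\nu(q)=L(q)\le D_{2s+2}$.

In the last two cases we also have $\nu(Q^2)\le\hat\nu(Q^2)+D_{2s}$. With (4), this gives (11) in all three cases.

Finally let $s=0$, so that all atoms satisfy $|x|>2M$. Then $|\hat\nu(G)-\nu(G)|\le g_1\hat\nu(|x|+M)$. If $K=1$, we have $\hat\nu(|x|+M)\le3(|\tilde m_1|-M)\le3D_1$. If $K\ge2$, we have $\hat\nu(|x|+M)\le\hat\nu(x^2-M^2)/M\le D_2/M$. Both bounds are at most $D_3/M^2$. ∎

*Proof of Proposition 2.* Constants depend on $\ell$ and $A$. For $0<h\le1$, let $G(x)=\mathbb Ef(x+hZ)$. Then $\|G-f\|_\infty\le h$ and $\|G^{(r)}\|_\infty\le Ch^{1-r}$ for $1\le r\le2\ell$.

Let $P$ be a monic polynomial of degree $\ell$ whose set of roots is $S$. Then $\pi'(P^2)\le C\epsilon$. Let $I$ interpolate $G$ at $2\ell$ nodes in $[-A,A]$ that include $S$. By (9), the coefficients of $I$ are at most $Ch^{2-2\ell}$, and $G=I$ on $S$. Therefore
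$$|\pi(f)-\pi'(f)|\le2h+C\epsilon h^{2-2\ell}+\pi'(|G-I|).\tag{12}$$

(a) Take the roots of $P^2$ as nodes. Then $|G-I|\le Ch^{1-2\ell}P^2$. Choose $h=\epsilon^{1/(2\ell)}$. If this exceeds one, use the trivial bound $2A$ instead.

(b) We choose the nodes so that
$$|G-I|\le Ch^{2-2\ell}P^2/\eta\quad\text{on the support of }\pi'.\tag{13}$$
If $S$ has diameter at least $\eta$, take the roots of $P^2$ again. The second bound on divided differences in Section 7.1 gives (13).

Otherwise take the points of $S$ and the support points of $\pi'$ at distance less than $\eta$ from $S$, repeating a point of $S$ until there are $2\ell$ nodes. A support point $y$ of $\pi'$ that is not a node has $d=\mathrm{dist}(y,S)\ge\eta$. So the divided difference in the remainder is at most $Ch^{2-2\ell}/\eta$. Moreover $|y-t_i|\le d+2\eta\le3d$ for each node, while $P(y)^2\ge d^{2\ell}$. This proves (13).

Now (12) is at most $2h+C\epsilon h^{2-2\ell}/\eta$. Choose $h=(\epsilon/\eta)^{1/(2\ell-1)}$, or use the trivial bound if this exceeds one. ∎

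### 7.3 Proofs for Section 2

*Proof of Lemma 2.* (a) For $q\in\mathcal Q_r$, we have $|\Delta(q)|\le\sum_l\binom rl(2M)^{r-l}|\Delta(x^l)|$. By (5),
$$\mathrm{sd}\,\xi(x^l)\le\max_{|u|\le M}\|(x+u)^l\|\le\sum_i\binom liM^{l-i}\sqrt{i!}.$$
Minkowski's inequality gives $(n\,\mathbb ED_r^2)^{1/2}\le\sum_i\binom ri(3M)^{r-i}\sqrt{i!}$. The two bounds follow from $i!\le r^i$ and from $\binom ri\sqrt{i!}\le\sqrt{r!}\,r^{(r-i)/2}/(r-i)!$, respectively.

(b) By (5), $\mathrm{var}\,\xi(Fq)=\int\|(Fq)(\cdot+u)\|^2d\nu(u)$. On polynomials of degree at most $r$, the derivative $\partial$ has operator norm $\sqrt r$. So the translation $e^{u\partial}$ and its inverse have norm at most $e^{M\sqrt r}$.

It remains to compare $\|Fq\|$ with $\|q\|$. Multiplication by $x$ is the adjoint of $\partial$, which gives
$$\|(x-a)p\|^2=\|p\|^2+\|p'-ap\|^2\ge\|p\|^2.$$
Also $\|(x-a)p\|\le(\sqrt r+|a|)\|p\|$ if $\deg p<r$. Apply these bounds to each factor of $F$.

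(c) The first bound follows from (5) and $\|(x+u)^r\|^2\ge r!+u^{2r}$. The second follows from $H_r(x)=\mathbb E(x+iZ)^r$ and Jensen's inequality. ∎

### 7.4 Proofs for Section 4

*Proof of Proposition 3.* Constants depend on $k$ and $M$. Put $J=2+\lceil\log^{2/3}(1/u)\rceil$ and $N=2k+2J$. We write $B$ for quantities of size $e^{O(J\log J)}$, which may change from line to line. Any such quantity is $O(u^{-1/6})$, so it suffices to prove that $\mathbb P[\eta<u]\le Bu^{2/3}$.

Let $P$ be a monic polynomial of degree $k$ whose set of roots is $S$. On multiples of $P$, we have $\sqrt n\,L=\xi_n$. We identify a functional that vanishes on constants with its values on $x,\dots,x^N$, so that $\xi_n$ and $\xi$ are random vectors in $\mathbb R^N$.

*Step 1: Reduction to matrices of pure noise.* Suppose $\eta<u$, so that $K>k$. If $K\ge k+J$, then $\mathbf H_J(\xi_n,P^2)\succ0$ by Lemma 1.

Otherwise $K=k+d$ with $1\le d<J$. Factor $P_K=RQ$, where $R$ is monic of degree $k+1$ with all roots within distance $u$ of $S$, and $\deg Q=d-1$. For $0\le a<d$, the polynomial $PRQx^a$ has degree at most $2K-1$ and vanishes on the support of $\hat\nu$. Hence $\xi_n(PRQx^a)=0$. The coefficients of $Q$ thus form a null vector of $\mathbf H_d(\xi_n,PR)$.

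Move each root of $R$ to a nearest point of $S$. The resulting polynomial $R_0$ belongs to a deterministic list of at most $k^{k+1}$ polynomials. The coefficients of $PR-PR_0$ are $O(u)$. Therefore $\mathbf H_d(\xi_n,PR_0)$ has an eigenvalue of modulus at most $CJu\|\xi_n\|_\infty$.

Let $A_v$ be the set of $y\in\mathbb R^N$ for which at least one of the following holds:

- $\mathbf H_J(y,P^2)\succ0$;
- $\mathbf H_J(y,P^2)$, or one of the $O(J)$ matrices $\mathbf H_d(y,PR_0)$, has an eigenvalue in $[-v,v]$.

By Chebyshev's inequality and Lemma 2(c), $\mathbb P[\|\xi_n\|_\infty>u^{-1/3}]\le Bu^{2/3}$. So, with $v=CJu^{2/3}$,
$$\mathbb P[\eta<u]\le Bu^{2/3}+\mathbb P[\xi_n\in A_v].$$

*Step 2: Gaussian approximation.* The $2u$-neighborhood of $A_v$ in the maximum norm lies in $A_{v'}$, where $v'=v+CJu$. Convolve the indicator of the $u$-neighborhood with a smooth product density supported on $[-u,u]^N$. This gives a function $\chi$ with $\mathbf 1_{A_v}\le\chi\le\mathbf 1_{A_{v'}}$ and third partial derivatives $O(u^{-3})$.

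Replace the $n$ summands of $\xi_n$ one at a time by Gaussian vectors with the same covariance, as in Lindeberg's method. Taylor's theorem and Lemma 2(c) give
$$|\mathbb E\chi(\xi_n)-\mathbb E\chi(\xi)|\le Bu^{-3}n^{-1/2}\le Bu,$$
where we used $u\ge n^{-1/8}$. It remains to bound $\mathbb P[\xi\in A_{v'}]$.

*Step 3: Gaussian estimates.* By Proposition 4 and Lemma 2(b),
$$\mathbb P[\mathbf H_J(\xi,P^2)\succ0]\le e^{-c_*J^2+O(J^{3/2})}\le Cu.$$

For the small eigenvalues we use Wegner's averaging argument [Weg81]. Let $F$ be $P^2$ or $PR_0$, let $d\le J$, and set $y=(\xi(Fx^r))_{r=0}^{2d-2}$. By Lemma 2(b), the covariance of $y$ dominates $B^{-1}I$.

Let $z=(e^d\,\mathbb EZ^r)_{r=0}^{2d-2}$, so that $|z|\le B$. On polynomials of degree less than $d$, the operator $\partial^2$ has norm at most $d$. Hence
$$\mathbb Eq(Z)^2=\|e^{\partial^2/2}q\|^2\ge e^{-d}\|q\|^2\ge e^{-d}\sum_rq_r^2.$$
This says that the Hankel matrix of $z$ dominates the identity.

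For some $\theta\ge1/B$, the covariance of $y$ dominates $\theta^2zz^\top$. So $y$ has the law of $y'+\theta gz$, with $g\sim N(0,1)$ independent of $y'$. Given $y'$, each ordered eigenvalue of the Hankel matrix increases with $g$ at rate at least $\theta$. The set of $g$ for which some eigenvalue lies in $[-v',v']$ therefore has Lebesgue measure, and hence probability, at most $2dv'/\theta\le Bu^{2/3}$. A union bound over the matrices completes the proof. ∎

### 7.5 Proofs for Section 5

*Proof of Proposition 4.* We may assume $j\ge2$. Put $N=2j-1$ and $m=N-1$, and use the coordinates $y_r=\Xi(x^r)/\sqrt{r!}$ for $0\le r\le m$. The condition $\mathbf H_j\succ0$ defines a cone $\mathcal C\subset\mathbb R^N$.

The covariance of $y$ lies between $\Lambda^{-2}I$ and $\Lambda^2I$. Compare its density with those of $N(0,\Lambda^{\pm2}I)$. This shows that $\mathbb P[y\in\mathcal C]$ is within a factor $\Lambda^{2N}$ of $\mathrm{vol}(\mathcal C\cap\mathcal B)/\mathrm{vol}(\mathcal B)$, where $\mathcal B$ is the unit ball. Since $\log\mathrm{vol}(\mathcal B)=O(N\log N)$, we must show that
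$$\log\mathrm{vol}(\mathcal C\cap\mathcal B)=-c_*N^2/4+O(N\log N).\tag{14}$$

*Step 1: From volume to a determinant.* Let $\kappa(x)=(\sum_{r\le m}x^{2r}/r!)^{1/2}$, and define
$$v(x)=\frac1{\kappa(x)}\Big(\frac{x^r}{\sqrt{r!}}\Big)_{r=0}^m,\qquad V=\sup_{x_1,\dots,x_N\in\mathbb R}|\det(v(x_1),\dots,v(x_N))|.$$
The interior of a nondegenerate simplex with vertices $0,v(x_1),\dots,v(x_N)$ lies in $\mathcal C\cap\mathcal B$. Thus $\mathrm{vol}(\mathcal C\cap\mathcal B)\ge V/N!$.

Conversely, by Lemma 1, every $y\in\mathcal C$ is a combination $\sum_ic_iv(z_i)$ with $c_i>0$. Each odd coordinate of $v(x)$ has modulus at most $2^{1/4}$ times the average of its two neighbors. Since $|v(x)|=1$, its even coordinates therefore sum to at least $1/3$. It follows that $\sum_ic_i\le3\sqrt N$ for $y\in\mathcal C\cap\mathcal B$.

Choose $x_1,\dots,x_N$ with determinant at least $V/2$ in modulus. By Cramer's rule, every $v(z)$ has coordinates in $[-2,2]$ in the basis $v(x_1),\dots,v(x_N)$. Hence $\mathrm{vol}(\mathcal C\cap\mathcal B)\le(12\sqrt N)^NV$. It suffices to prove (14) with $V$ in place of the volume.

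*Step 2: From the determinant to an energy.* Let $\mu$ be the uniform distribution on the unit disk in $\mathbb C$. Its logarithmic potential is
$$\Phi(z)=\int\log|z-w|\,d\mu(w)=\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|>1.\end{cases}$$
Stirling's formula, applied to the largest term of $\kappa^2$, gives $\log\kappa(\sqrt m\,t)=m(\Phi(t)+\frac12)+O(\log N)$ uniformly in $t\in\mathbb R$. It also gives $\sum_{r\le m}\log r!=\frac12N^2\log N-\frac34N^2+O(N\log N)$. By the Vandermonde formula with $x_a=\sqrt m\,t_a$,
$$\log V=\frac12\sup_{t\in\mathbb R^N}\mathcal E(t)-\frac{N^2}8+O(N\log N),\tag{15}$$
where
$$\mathcal E(t)=\sum_{a\ne b}\log|t_a-t_b|-2m\sum_a\Phi(t_a).$$

*Step 3: Maximizing the energy.* Write $\Sigma(\alpha,\alpha')=\iint\log|z-w|\,d\alpha(z)\,d\alpha'(w)$. Let $\mu_+$ and $\mu_-$ be the restrictions of $\mu$ to the upper and lower half-planes. Let $\rho$ be the balayage of $\mu$ onto $\mathbb R$: draw $w\sim\mu$, and then a Cauchy variable with center $\mathrm{Re}\,w$ and scale $|\mathrm{Im}\,w|$.

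On the closed upper half-plane, the Cauchy law with center $a$ and scale $b$ has potential $\log|z-a+ib|$. So the potential $\Phi_\rho$ of $\rho$ equals that of $2\mu_-$ on this half-plane, and that of $2\mu_+$ on the other. In particular, $\Phi_\rho$ is Lipschitz on $\mathbb C$ and equals $\Phi$ on $\mathbb R$. By Fubini's theorem,
$$\Sigma_*:=\Sigma(\rho,\rho)=\rho(\Phi)=\mu(\Phi_\rho)=4\Sigma(\mu_+,\mu_-).$$
We claim that
$$\sup_t\mathcal E(t)=-N^2\Sigma_*+O(N\log N).\tag{16}$$
For the lower bound, draw $t_1,\dots,t_N$ independently from $\rho$. Then $\mathbb E\,\mathcal E(t)=-Nm\Sigma_*$.

For the upper bound, we first reduce to $|t_a|\le2N^2$. Fix all coordinates but $t_a$. For $|t_a|\ge1$, we have $e^{\mathcal E(t)/2}=|p(1/t_a)|$ for a polynomial $p$ of degree at most $m$. Markov's inequality $\max_{[-1,1]}|p'|\le m^2\max_{[-1,1]}|p|$ gives a point $s$ with $\frac1{2N^2}\le|s|\le1$ and $|p(s)|\ge\frac12\max_{[-1,1]}|p|$. Replacing, one at a time, each coordinate with $|t_a|>2N^2$ by the corresponding $1/s$ lowers $\mathcal E$ by at most $O(N)$.

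Now let $\alpha$ be the average of the uniform distributions on the circles of radius $1/N$ centered at the $t_a$. Subharmonicity of the logarithm and the Lipschitz property of $\Phi_\rho$ give
$$N^2\Sigma(\alpha,\alpha)\ge\sum_{a\ne b}\log|t_a-t_b|-N\log N,\qquad \Sigma(\alpha,\rho)\le\frac1N\sum_a\Phi(t_a)+O(1/N).$$
Positivity of the logarithmic energy of $\alpha-\rho$ states that $\Sigma(\alpha,\alpha)+\Sigma(\rho,\rho)\le2\Sigma(\alpha,\rho)$. This is [ST97, Lemma I.1.8] for compactly supported probability measures of finite energy. It extends to $\rho$ by truncation, since all the integrals converge absolutely. Combining the three inequalities,
$$\mathcal E(t)\le-N^2\Sigma_*+2\sum_a\Phi(t_a)+O(N\log N).$$
As $\Phi(t_a)\le\log(2N^2)$, this proves (16).

*Step 4: The constant.* Let $\sigma=\mu_+-\mu_-$. Then $\Sigma_*=\Sigma(\mu,\mu)-\Sigma(\sigma,\sigma)$, and $\Sigma(\mu,\mu)=\mu(\Phi)=-\frac14$. So (15) and (16) give
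$$\log V=\tfrac12N^2\,\Sigma(\sigma,\sigma)+O(N\log N).$$
For $s<r$, we have the expansion
$$\log|re^{i\theta}-se^{i\varphi}|=\log r-\sum_{l\ge1}\frac{(s/r)^l}{l}\cos l(\theta-\varphi).$$
The density of $\sigma$ on the disk is $\pi^{-1}\mathrm{sgn}(\sin\theta)$. The integral $\int_0^{2\pi}\mathrm{sgn}(\sin\theta)e^{il\theta}d\theta$ has modulus $4/l$ for odd $l$ and vanishes for even $l$. The radial integral is $2\int_0^1\int_0^r(s/r)^l\,rs\,ds\,dr=\frac1{2(l+2)}$. Therefore
$$\begin{aligned}-\Sigma(\sigma,\sigma)&=\frac8{\pi^2}\sum_{l\text{ odd}}\frac1{l^3(l+2)}=\frac8{\pi^2}\sum_{l\text{ odd}}\Big(\frac1{2l^3}-\frac1{4l^2}+\frac1{8l}-\frac1{8(l+2)}\Big)\\&=\frac8{\pi^2}\Big(\frac{7\zeta(3)}{16}-\frac{\pi^2}{32}+\frac18\Big)=\frac{c_*}2.\end{aligned}$$
This proves (14). ∎
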